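# Counting the Steps of Exact Plan Iteration in Dec-POMDPs

Claude

*Autonomous unpublished manuscript*

## Résumé

Nous étudions l'itération de plans, sur laquelle repose oSARSA, avec évaluation et maximisation exactes. Pour un Dec-POMDP fini fixé, de degré de transcendance $d$, le nombre d'améliorations strictes à l'horizon $\ell$ est au plus $2^{O(\ell^{d+1})}$. Pour tout $d$, un modèle non actualisé à deux agents atteint cette borne, à la constante de l'exposant près.

**Mots Clef.** Dec-POMDP, itération de plans, bornes inférieures.

## Abstract

The oSARSA algorithm of Dibangoye and Buffet improves one plan at a time, using the linear Q-function of that plan. We determine how many strict improvements this can take on a fixed model as the horizon $\ell$ grows, when evaluation and greedy maximization are exact. If the probabilities and discount factor of a finite Dec-POMDP generate a field of transcendence degree $d$, there are at most $2^{O(\ell^{d+1})}$ strict improvements. For every $d$, we construct an undiscounted two-agent model that attains this bound, up to the constant in the exponent. From almost every plan that obeys the model's timing rules, greedy iteration reaches an optimal plan, but first makes $2^{\Omega(\ell^{d+1})}$ improvements that leave a constant optimality gap. With high probability, uniform $\epsilon$-greedy exploration switched on after two iterations still needs $2^{\Omega(\ell^{d+1})}$ iterations. With a real-valued hidden state, the number of improvements can be doubly exponential.

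**Keywords.** Decentralized POMDPs, plan iteration, lower bounds, transcendence degree.

## 1 Introduction

A decentralized partially observable Markov decision process (Dec-POMDP) can be recast as a deterministic MDP over occupancy states [Dibangoye et al., 2016]. Policy iteration solves this MDP in at most $\ell$ rounds, where $\ell$ is the horizon, but it must improve the policy at every occupancy state. Dibangoye and Buffet [2018] proposed to improve a single plan instead, whose Q-function is linear. They prove that their algorithm, oSARSA, converges under accurate estimation and persistent exploration, because it eventually visits every plan. They note that it may need many more iterations than policy iteration, and give no rate.

Earlier work on such questions follows two lines. The first concerns MDPs of growing size. Policy iteration is strongly polynomial for a fixed discount factor [Ye, 2011] and exponential in general [Fearnley, 2010]. It remains superpolynomial under perturbations [Christ and Yannakakis, 2023] and on deterministic models [Zhong and Ye, 2026]. In Dec-POMDPs, however, a fixed model already has doubly exponentially many plans as the horizon grows.

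The second line develops improvement schemes for Dec-POMDPs. These include best-response search [Nair et al., 2003], sequential-move oSARSA [Peralez et al., 2025] and conservative policy iteration [Sinha et al., 2026]. They come with guarantees of convergence to a local or global optimum. For oSARSA, we know of no earlier bound on the number of improvements other than the number of plans.

This paper shows that the worst-case number of improvements depends on an arithmetic invariant, the transcendence degree $d$ of the model. We assume exact evaluation and maximization, and our examples have two agents and no discounting. We obtain three results.

- On a fixed finite model, every scheme over deterministic plans makes at most $2^{O(\ell^{d+1})}$ strict improvements, provided it never lowers the value (Theorem 1).
- For each $d$, greedy plan iteration needs $2^{\Theta(\ell^{d+1})}$ improvements on some fixed model, from almost every plan that obeys its timing rules. Changing one sensor probability from $1/2$ to a generic number raises the count from $2^{\Theta(\ell)}$ to $2^{\Theta(\ell^2)}$. A real-valued state allows $2^{\Theta(2^{\ell/2})}$ improvements (Theorem 2).
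- On a fixed rational model, uniform exploration can need doubly exponentially many iterations to leave a suboptimal fixed point (Theorem 3).

Several ingredients are classical. Theorem 1 extends the observation that local search is short when the objective takes few values [Johnson et al., 1988]. Our examples force coordinate ascent along a narrow ridge, in the spirit of long path problems [Horn et al., 1994]. They check one agent against the other, as in two-prover proof systems [Fortnow et al., 1994] and the hardness proof of Bernstein et al. [2002]. The new step is to make the slope of the ridge equal to a squared Diophantine approximation error, which the greedy step itself minimizes.

Section 2 defines exact plan iteration and proves the upper bound. Section 3 builds and analyzes the hard models. Section 4 derives the lower bounds, and Section 5 discusses their scope.

## 2 Learning in Dec-POMDPs with Plans

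### 2.1 Finite Dec-POMDPs

A finite Dec-POMDP $M$ has finite sets of states $X$, joint controls $U=\prod_i U^i$ and joint observations $Z=\prod_i Z^i$. It also has a kernel $p^{u,z}(x,x')$, rewards $r(x,u)$, an initial belief $b_0$ and a discount factor $\gamma\in(0,1]$. None of these depends on time or on $\ell$. Constants in asymptotic notation may depend on $M$.

A *joint decision rule* $a_t$ assigns a control to every private history of every agent at interval $t$, including histories of probability zero. A private history lists the agent's past controls and observations. A *plan* is a sequence $\rho=a_{0:\ell-1}$ of such rules, so all our plans are deterministic. Its value is
$$J(\rho)\doteq\mathbb E\sum_{t<\ell}\gamma^t r(x_t,u_t),$$
and its *gap* is $\max_{\rho'}J(\rho')-J(\rho)$.

The *degree* of $M$ is the transcendence degree over $\mathbb Q$ of the field generated by $\gamma$ and the entries of $b_0$ and $p$. Rewards play no part in it. Rational models have degree zero.

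### 2.2 Exact Plan Iteration

Let $\rho=a_{0:\ell-1}$ be the current plan. oSARSA builds a candidate $\bar a_{0:\ell-1}$ forward in time. Its greedy step maximizes the linear function $Q^\rho_t(\bar s_t,\cdot)$, where $\bar s_t$ is the occupancy state reached by $\bar a_{0:t-1}$. When both are exact, this means
$$\bar a_t\in\operatorname*{arg\,max}_{a}\ J(\bar a_{0:t-1},a,a_{t+1:\ell-1}).\tag{1}$$
Ties may be broken arbitrarily.

**Algorithm 1** (one iteration from $\rho=a_{0:\ell-1}$).

1. For $t=0,\dots,\ell-1$: with probability $\epsilon$, draw $\bar a_t$ uniformly at random; otherwise choose it by (1).
2. Return any splice $\langle\bar a_{0:t-1},a_{t:\ell-1}\rangle$, with $0\le t\le\ell$, whose value is at least $J(\rho)$.

Step 2 covers accepting the candidate, rejecting it, and taking the best splice, as in the plan improvement theorem of Dibangoye and Buffet. A *greedy iteration* has $\epsilon=0$ and returns the whole candidate. A *local move* replaces one joint decision rule in any way that does not lower $J$.

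### 2.3 Counting Plan Values

**Theorem 1.** *If $M$ is finite and has degree $d$, its plans of horizon $\ell$ take at most $2^{O(\ell^{d+1})}$ distinct values. The same bound therefore holds for the number of strict improvements in any sequence of plans with nondecreasing values.*

*Proof.* Write $J(\rho)=\sum_{x,u}r(x,u)N_\rho(x,u)$, where
$$N_\rho(x,u)\doteq\sum_{t<\ell}\gamma^t\,\mathbb P(x_t=x,u_t=u).$$
Call $1$, $\gamma$ and the entries of $b_0$ and $p$ the generators. Expand $N_\rho(x,u)$ over sequences of states and observations. As $\rho$ is deterministic, we obtain a sum of at most $\ell(|X||Z|)^\ell$ terms. After padding with ones, each term is a product of exactly $2\ell$ generators.

Let $\mathbb K$ be the field they generate, with transcendence basis $\zeta=(\zeta_1,\dots,\zeta_d)$. Then $\mathbb K$ has a finite basis over $\mathbb Q(\zeta)$, which we choose to contain $1$. There is a nonzero $H\in\mathbb Z[\zeta]$ such that multiplication by any generator is represented by $1/H$ times a matrix over $\mathbb Z[\zeta]$.

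Each coordinate of $H^{2\ell}N_\rho(x,u)$ is thus an integer polynomial of degree $O(\ell)$ with coefficients of size $2^{O(\ell)}$. It has $O(\ell^d)$ coefficients, so there are $2^{O(\ell^{d+1})}$ possibilities for it. A constant number of these polynomials determines $J(\rho)$. $\square$

The bound is far below the number of plans. We now show that it cannot be lowered.

## 3 Slowing Plan Iteration Down

A matching example faces three issues. A fixed model must encode a ridge whose slope shrinks with the horizon. Exploration must offer no shortcut. Finally, the agents must be able to take steps of size $2^{-\Theta(\ell^{d+1})}$, although every possible trajectory has probability at least $2^{-O(\ell)}$.

### 3.1 Addressing Encoding Issues

**Sensors.** A sensor produces a string of independent letters. Each letter is a tuple of independent bits, the first of which is fair. We use two kinds.

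- The *coin sensor* with biases $\zeta\in(0,1)^d$ adds $d$ bits, equal to one with probabilities $\zeta_1,\dots,\zeta_d$.
- The *squaring sensor* keeps a real register $\xi$, initially $1/2$. It adds one bit, equal to one with probability $\xi/(1+\xi)$, and then replaces $\xi$ by $\xi^2$.

Let $\mathcal V_k$ be the set of probabilities of events determined by the first $k$ letters. It contains all multiples of $2^{-k}$ in $[0,1]$. Each string of length $k$ has probability at most $2^{-k}$.

**Modes.** Fix a sensor, an integer $\kappa\ge1$ and a target $\theta\in(0,1)$. Set $\gamma=1$, $B=100$ and $\lambda=10^{-6}$. There are two agents, with $U^1=\{0,1\}^2$ and $U^2=\{0,1\}$.

Each agent has a *role*, which tells it when to answer. Agent 1 receives two independent strings and answers with bits $(y,y')$. Agent 2 receives one string and answers with a bit $y''$. The initial belief is uniform over nine hidden modes, three for each $j\in\{1,2,3\}$.

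| Roles of agents 1 and 2 | String of agent 2 | Payoff $g$ |
|---|---|---|
| $j,\ j$ | agent 1's first string | $-45\cdot\mathbf 1[y\ne y'']$ |
| $j,\ j$ | agent 1's second string | $-45\cdot\mathbf 1[y'\ne y'']$ |
| $j,\ j+1$ | independent | $9\,\phi_j(y,y',y'')$ |

Here
$$\phi_1=-(y-\theta)(y'-\theta)(2-y''),\qquad \phi_2=-yy'+2yy'',\qquad \phi_3=-yy'+\lambda y''(y-\tfrac34).$$
Thus $|\phi_j|\le2$ and $|g|\le45$.

**Dynamics.** An agent *idles* by playing its all-zero control.

- The process starts with *listening* intervals, which pay $0$. After each, an agent observes its role and one new letter of each of its strings. Strings of role 1 are the exception: they grow only at every $\kappa$th listening interval.
- While listening, agent 2 must idle. Agent 1 must idle or play $(1,1)$, which makes the current listening interval the last.
- Four *answer stages* follow. At stage $j$, the control of an agent of role $j$ is recorded as its answer. Agents of larger role must idle, and the controls of agents of smaller role are ignored. Each stage pays $B$, and stage 4 also pays $g$.
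- Breaking one of these rules is a *foul*, and that interval pays $-B$ instead. After a foul, or after stage 4, the process enters an absorbing state that pays $-B$ per interval.

All other observations are blank. The hidden state stores the mode, the phase, a counter modulo $\kappa$ and the recorded answers. With the coin sensor, this is a finite Dec-POMDP independent of $\ell$. With the squaring sensor, the state also holds two real registers, one for each speed of string.

**The schedule.** Put $h\doteq\ell-4$, $h'\doteq\lfloor h/\kappa\rfloor$ and $t_j\doteq h+j-1$. The *schedule* tells agent 1 to play $(1,1)$ at interval $h-1$, and otherwise tells each agent to idle until it answers. On schedule, stage $j$ occurs at interval $t_j$. Strings then have length $h'$ in role 1 and $h$ in the other roles.

A *draw* consists of the mode and the strings of these lengths. It determines each agent's on-schedule history up to that agent's answer. Let $E_t(a_t)$ be the set of draws for which $a_t$ departs from the schedule at such a history. This set depends only on $a_t$. Put
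$$\nu(\rho)\doteq\mathbb P\Big(\bigcup_t E_t(a_t)\Big),$$
and call $\rho$ *punctual* if $\nu(\rho)=0$.

For any plan, punctual or not, read its answers at the on-schedule histories. In role $j$, agent 1 answers $(F_j,F'_j)$, a function of its strings $(\omega,\omega')$, and agent 2 applies a function $f_j$ to its string. Define
$$m_j\doteq\mathbb E f_j\quad(j\le4),\qquad e_j\doteq\mathbb P[F_j\ne f_j(\omega)]+\mathbb P[F'_j\ne f_j(\omega')]\quad(j\le3).$$
These numbers depend only on $a_{t_j}$. The mean $m_1$ ranges over $\mathcal V_{h'}$, and the other means range over $\mathcal V_h$.

The *defect* of a plan is $D\doteq\nu+e_1+e_2+e_3$. A plan that takes each of its rules from $\rho$ or $\rho'$ has defect at most $D(\rho)+D(\rho')$. The ridge and its slope are
$$\Phi\doteq-(m_1-\theta)^2(2-m_2)-(m_2-m_3)^2+\lambda m_4(m_3-\tfrac34),\qquad \eta\doteq\min_{v\in\mathcal V_{h'}}(v-\theta)^2.$$

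**Lemma 1.** *Let $W(\rho)$ be the expected reward of the last three intervals. Every plan satisfies*
$$J\le4B+\Phi-D,\quad\text{with equality if }D=0,\tag{2}$$
$$|W-3B-\Phi|\le7BD.\tag{3}$$
*The optimal value is $4B-\eta+\lambda/4$, and every plan with $m_3\le3/4$ has gap at least $\lambda/4$.*

*Proof.* Let $S_j$ be the expectation of $\phi_j$ under the answers just defined, in the mode with roles $j$ and $j+1$. The expected payoff of these answers is
$$\Gamma\doteq\sum_{j=1}^3(S_j-5e_j).$$
Put $\Phi_j\doteq\phi_j(m_j,m_j,m_{j+1})$, so that $\Phi=\Phi_1+\Phi_2+\Phi_3$. Replacing $(F_j,F'_j)$ by $(f_j(\omega),f_j(\omega'))$ turns $S_j$ into $\Phi_j$, by independence and multilinearity. It alters the answers with probability at most $e_j$. Hence
$$|S_j-\Phi_j|\le4e_j.\tag{4}$$

On a draw outside $\bigcup_tE_t(a_t)$, the return is $4B+g\ge355$. On any other draw there is a foul, an early end of listening, or a failure to end it on time. Then either stage 4 is never played, or it is followed by an absorbing interval. In both cases the return is at most $3B+45=345$. Therefore
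$$J\le4B+\Gamma-\nu,\quad\text{with equality if }\nu=0.\tag{5}$$
Together, (4) and (5) give (2).

On draws of the first kind, the last three intervals pay $3B+g$. On the others they pay an amount in $[-3B,3B+45]$. So $|W-3B-\Gamma|\le7B\nu$. Also $|\Gamma-\Phi|\le9(e_1+e_2+e_3)$, which gives (3).

Finally, $\Phi\le-\eta+\lambda/4$. Equality is attained with $D=0$, with $m_1$ nearest to $\theta$, and with $m_2=m_3=m_4=1$. If $m_3\le3/4$, then $\Phi\le-\eta$. $\square$

The next lemma identifies a greedy iteration with one round of coordinate ascent on $\Phi$.

**Lemma 2.** *A greedy iteration takes a punctual plan with means $m$ to a plan of defect zero whose means $m'$ satisfy:*

- *$(m'_1-\theta)^2=\eta$;*
- *$m'_2$ is a point of $\mathcal V_h$ nearest to $m_3+\eta/2$;*
- *$m'_3$ is a point of $\mathcal V_h$ nearest to $m'_2+\lambda m_4/2$;*
- *$m'_4=0$ if $m'_3<3/4$, and $m'_4=1$ if $m'_3>3/4$.*

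*Proof.* Consider step (1) when all the other rules follow the schedule. Correcting the off-schedule controls of a rule preserves its answers, hence $\Gamma$. By (5), every maximizer therefore gives a punctual plan and maximizes $\Gamma$. By induction this holds at every interval.

At interval $t_j$, the part of $\Gamma$ that varies is $S_{j-1}+S_j-5e_j$, where undefined terms are zero. Inductively $e_{j-1}=0$, so $S_{j-1}=\Phi_{j-1}$. By (4), $S_j-5e_j\le\Phi_j-e_j$. Every function $f_j$ can be paired with answers of agent 1 that make $e_j=0$, and equality then holds.

Thus every maximizer has $e_j=0$, and its mean $m_j$ maximizes $\Phi$ with the other means fixed. Completing squares gives the four updates. $\square$

Call a plan *admissible* if it is punctual and $m_3\in[0.4,0.6]$. By Hoeffding's inequality, a uniformly random punctual plan is admissible with probability at least $1-2\exp(-2^h/50)$. Call a plan a *ridge plan* if
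$$D=0,\qquad(m_1-\theta)^2=\eta,\qquad m_2=m_3\in[0.4,0.61],\qquad m_4=0.$$

**Lemma 3.** *If $\eta\le\lambda/8$, two greedy iterations take any admissible plan to a ridge plan. Suppose also that*
$$\eta>0,\qquad2^{-h}\le\lambda/4,\qquad\operatorname{dist}(v,\mathcal V_h)\le\eta/4\ \text{ for all }v\in[\tfrac14,\tfrac78].\tag{6}$$
*Then the next $\lfloor1/(6\eta)\rfloor$ greedy iterations are strict improvements that leave a gap of at least $\lambda/4$. An optimal plan is reached within $2/\eta$ greedy iterations in total.*

*Proof.* If $v\in\mathcal V_h$ and $\delta\ge0$, every point of $\mathcal V_h$ nearest to $v+\delta$ lies in $[v,v+2\delta]$. Lemma 2 therefore gives $m_3\le m'_2\le m'_3$ at each iteration. The first iteration raises $m_3$ by at most $\eta+\lambda$ and sets $m_4=0$. The second raises it by at most $\eta$ and makes $m_2=m_3$. The result is a ridge plan.

Now assume (6). While $m_3<3/4$, we have $m_4=0$ and
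$$m'_3=m'_2\in[m_3+\eta/4,\ m_3+3\eta/4].$$
After $\lfloor1/(6\eta)\rfloor$ such iterations, $m_3\le0.61+1/8<3/4$. Throughout these iterations the value is $4B-\eta(2-m_3)$, which increases strictly. Lemma 1 gives the gap.

As long as $m_3\le3/4$, each iteration adds at least $\eta/4$ to $m_3$. So within $1.4/\eta+1$ iterations of the ridge plan we have $m_3>3/4$ and $m_4=1$. From then on, $m'_3\ge\min(1,m_3+\lambda/4)$, because $2^{-h}\le\lambda/4$. At most $1/\lambda$ further iterations give $m_3=1$, and one more gives $m_2=1$. This plan is optimal, and the total is at most $1.4/\eta+1/\lambda+4\le2/\eta$. $\square$

### 3.2 Addressing Exploration Issues

With exploration, an accepted plan may have positive defect, so Lemma 2 no longer applies. We use instead the fact that every accepted plan stays near the ridge.

**Lemma 4.** *Let $\eta\le\lambda/8$ and $T\sqrt\eta\le10^{-3}$. From a ridge plan, perform $T$ steps, each a local move or an iteration of Algorithm 1. The kinds of step and the rates $\epsilon$ may be chosen adaptively. With probability at least $1-T\exp(-4^h/8)$, every plan obtained has gap at least $\lambda/4$.*

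*Proof.* Consider a uniformly random rule at interval $t_2$, and condition on $f_2$. Then $e_2$ has mean one. It is a sum of independent terms, one for each pair of strings, with ranges $[0,2\,\mathbb P(\omega)\mathbb P(\omega')]$. The squared lengths of these ranges sum to at most $4\cdot4^{-h}$. Hoeffding's inequality gives
$$\mathbb P[e_2\le1/2]\le\exp(-4^h/8).$$
By a union bound, we may assume that every random rule drawn at $t_2$ has $e_2>1/2$.

Every plan obtained has value at least $4B-2\eta$. By (2), it satisfies
$$D+(m_1-\theta)^2+(m_2-m_3)^2\le2\eta+\lambda m_4(m_3-\tfrac34).\tag{7}$$
Consider a step from $\rho=a_{0:\ell-1}$, with $m_3\le0.7$, to $\rho'=a'_{0:\ell-1}$. Put
$$\Delta\doteq2\eta+\max\{0,\lambda m'_4(m'_3-\tfrac34)\}\le\lambda/2.$$
For both plans, the left side of (7) is at most $\Delta$. We claim that
$$|m'_3-m_3|\le54\sqrt\Delta.\tag{8}$$

If $a'_{t_3}=a_{t_3}$, then $m'_3=m_3$. If $a'_{t_2}=a_{t_2}$, then $m'_2=m_2$ and $|m'_3-m_3|\le2\sqrt\Delta$. These two cases cover all local moves.

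Otherwise $\rho'$ is a splice that follows the candidate through interval $t_2$. The rule $a'_{t_2}$ was not drawn at random, since $D(\rho')\le\Delta<1/2$. So it is greedy. Compare the plans
$$\sigma^-=\langle a'_{0:t_2-1},a_{t_2:\ell-1}\rangle,\qquad\sigma^+=\langle a'_{0:t_2},a_{t_2+1:\ell-1}\rangle.$$
They have the same expected rewards before $t_2$, so (1) gives $W(\sigma^+)\ge W(\sigma^-)$. Both have defect at most $2\Delta$. By (3),
$$-2800\Delta\le\Phi(\sigma^+)-\Phi(\sigma^-)=(m'_1-\theta)^2(m'_2-m_2)-(m'_2-m_3)^2+(m_2-m_3)^2.$$
Hence $(m'_2-m_3)^2\le2802\Delta\le53^2\Delta$. Since $|m'_3-m'_2|\le\sqrt\Delta$, claim (8) follows.

We now apply (8) twice. First, $54\sqrt{\lambda/2}<0.05$, so $m'_3<3/4$ and therefore $\Delta=2\eta$. Second, this value of $\Delta$ gives $|m'_3-m_3|\le77\sqrt\eta$. By induction, $m_3\le0.61+77T\sqrt\eta<0.7$ throughout. Lemma 1 gives the gap. $\square$

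### 3.3 Addressing Precision Issues

It remains to make $\eta$ very small and $\mathcal V_h$ finer still. For a nonzero integer polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. Put $s(P)\doteq\deg P+\log_2\|P\|$, and note that $s(PP')\le s(P)+s(P')$.

We use the following theorem, due to Nesterenko [1974] for $d=1$ and to Mikhailov [2007] for all $d$. For Lebesgue-almost every $\zeta\in\mathbb R^d$, there is a constant $C$ such that
$$|P(\zeta)|\ge2^{-C(1+s(P))^{d+1}}\quad\text{for every nonzero integer polynomial }P\text{ in }d\text{ variables}.\tag{9}$$
Mikhailov measures $P$ by its total degree plus the natural logarithm of its largest absolute coefficient, which is at most $s(P)$. Property (9) implies that $\zeta_1,\dots,\zeta_d$ are algebraically independent.

**Lemma 5.** *Let $d\ge1$, and let $\zeta\in(0,1)^d$ satisfy (9). For the coin sensor, there are constants $c,C'>0$ such that, for all large $k$,*
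$$\operatorname{dist}(\tfrac37,\mathcal V_k)\ge2^{-C'k^{d+1}},\qquad\operatorname{dist}(v,\mathcal V_k)\le2^{-ck^{d+1}}\ \text{ for all }v\in[\tfrac14,\tfrac78].$$

*Proof.* An element of $\mathcal V_k$ has the form $2^{-k}P(\zeta)$. Here $P$ is a sum of at most $2^{(d+1)k}$ products, each of $dk$ factors $\zeta_i$ or $1-\zeta_i$. The polynomial $7P-3\cdot2^k$ is nonzero modulo $7$ and has $s=O(k)$. Applying (9) to it proves the first bound. We prove the second in four steps.

*Small values.* Consider the polynomials with degree less than $j$ in each variable and coefficients in $\{0,\dots,2^j-1\}$. There are $2^{j^{d+1}}$ of them. Their values at $\zeta$ are distinct and lie in $[0,j^d2^j]$. Fix a sufficiently large power of two $j_0$. For $j\ge j_0$, Dirichlet's pigeonhole argument gives a difference $P_j$ of two of them with
$$0<P_j(\zeta)\le2^{-j^{d+1}/2},\qquad s(P_j)\le(2d+1)j.$$
Put $L_j\doteq-\log_2P_j(\zeta)$. By (9), $L_j=\Theta(j^{d+1})$. Hence $L_{2j}\le RL_j$ for a constant $R\ge1$.

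*All intermediate scales.* Let $j_1\ge j_0$ be a power of two, and let $\tau\in[0,L_{j_1}]$ be an integer. For $j=j_1,j_1/2,\dots,j_0$ in turn, subtract from $\tau$ as many copies of $L_j$ as fit, say $n_j$. Then $n_j\le R$, and the final remainder lies in $[0,L_{j_0})$. With $A\doteq2^{L_{j_0}}$, the product $G_\tau\doteq\prod_jP_j^{n_j}$ satisfies
$$2^{-\tau}\le G_\tau(\zeta)<A\,2^{-\tau},\qquad s(G_\tau)\le2R(2d+1)j_1.$$

*All targets.* Let $w\in[0,1]$. For $\tau=0,1,\dots,\lfloor L_{j_1}\rfloor$ in turn, subtract from $w$ as many copies of $G_\tau(\zeta)$ as fit. After step $\tau$ the remainder is below $A2^{-\tau}$, so no step uses more than $2A$ copies. The sum $P$ of the subtracted polynomials satisfies
$$0\le w-P(\zeta)\le2A\,2^{-j_1^{d+1}/2},\qquad\deg P=O(j_1),\qquad\|P\|\le2^{O(j_1)},$$
uniformly in $w$. Take $j_1$ to be the largest power of two below $c_0k$. For a small enough constant $c_0>0$ and all large $k$, we get $\deg P\le k$ and $\|P\|\le2^{k-3}$.

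*From polynomials to events.* We use a standard device from coin simulation [see Nacu and Peres, 2005]. Given $v\in[1/4,7/8]$, write $2^kv=N+w$ with $N$ an integer and $w\in[0,1)$, and take $P$ as above. Each monomial of $P$ is the probability that certain biased bits, among the first $k$ letters, all equal one. Replace each monomial by the indicator of that event. This gives an integer random variable $\tilde P$ with mean $P(\zeta)$ and $|\tilde P|\le2^{k-3}$. In particular, $0\le N+\tilde P\le2^k$.

Read the $k$ fair bits as an integer $I$. It is uniform on $\{0,\dots,2^k-1\}$ and independent of $\tilde P$. The event $\{I<N+\tilde P\}$ has probability $2^{-k}(N+P(\zeta))$, which is within $2^{-\Omega(k^{d+1})}$ of $v$. $\square$

The pigeonhole argument alone gives isolated small numbers. Property (9) prevents them from being too small, so their products fill the scales in between.

## 4 The Convergence Time of Exact oSARSA

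We can now state the main result.

**Theorem 2.** *Take the model of Section 3.1 with $\theta=3/7$ and one of the following settings.*

| | Sensor | Period | $\psi(\ell)$ |
|---|---|---|---|
| (a) | coin sensor, any $d\ge0$, all biases $1/2$ | any $\kappa\ge3$ | $\ell$ |
| (b) | coin sensor, $d\ge1$, almost every $\zeta\in(0,1)^d$ | any $\kappa\ge\kappa_0(\zeta)$ | $\ell^{d+1}$ |
| (c) | squaring sensor | $\kappa=2$ | $2^{\ell/2}$ |

*For all large $\ell$, every admissible initial plan and every way of breaking ties, the following hold.*

1. *Greedy iterations reach an optimal plan after $2^{\Theta(\psi(\ell))}$ iterations. They make $2^{\Theta(\psi(\ell))}$ strict improvements before the gap falls below $\lambda/4$.*
2. *Suppose the first two iterations are greedy, and each later step is a local move or an iteration of Algorithm 1 with any $\epsilon$. With probability $1-o(1)$, the gap remains at least $\lambda/4$ for $2^{\Omega(\psi(\ell))}$ steps.*

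*The models in (a) and (b) are finite, of degrees $0$ and $d$ respectively. Hence Theorem 1 is tight for every degree, up to the constant in the exponent.*

*Proof.* It suffices to show that $\eta=2^{-\Theta(\psi(\ell))}$ and that (6) holds for large $\ell$. Part 1 then follows from Lemma 3. Part 2 follows from Lemma 4 with $T=\lfloor10^{-3}\eta^{-1/2}\rfloor$, because $\psi(\ell)=o(4^h)$.

(a) Here $\mathcal V_k$ consists of the multiples of $2^{-(d+1)k}$ in $[0,1]$. Thus
$$2^{-(d+1)h'}/7\le\sqrt\eta\le2^{-(d+1)h'}.$$
Since $h'\le h/3$, we have $2^{-(d+1)h}=o(\eta)$.

(b) Let $\zeta$ satisfy (9). Lemma 5 gives
$$2^{-2C'(h')^{d+1}}\le\eta\le2^{-2c(h')^{d+1}}.$$
If $\kappa^{d+1}\ge4C'/c$, then $\eta\ge2^{-ch^{d+1}/2}$. Hence $2^{-ch^{d+1}}=o(\eta)$, and Lemma 5 with $k=h$ gives (6). The probabilities of the model generate $\mathbb Q(\zeta)$, so its degree is $d$.

(c) Put $N=2^k$. The biased bit of letter $i$, for $0\le i<k$, has odds $2^{-2^i}$. Read these bits as an integer $j<N$, least significant bit first. Its probability is proportional to $2^{-j}$, and so equals $2^{N-1-j}/(2^N-1)$.

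Consequently $\mathcal V_k$ contains every multiple of $1/(2^N-1)$ in $[0,1]$, and all its elements are multiples of $1/(2^k(2^N-1))$. As $3\nmid N$, the number $7$ does not divide $2^N-1$. Therefore
$$2^{-k-N}/7\le\operatorname{dist}(\tfrac37,\mathcal V_k)\le1/(2^N-1).$$
Taking $k=\lfloor h/2\rfloor$ gives $\eta=2^{-\Theta(2^{\ell/2})}$. The spacing of $\mathcal V_h$ is at most $1/(2^{2^h}-1)=o(\eta)$. $\square$

In these runs, greedy iteration never stops at a suboptimal plan, so the delay is not caused by a local optimum. Case (c) shows that Theorem 1 fails for real-valued states, even with finite controls and observations.

When the slope is zero, the ridge becomes a set of local optima and progress depends on exploration.

**Theorem 3.** *Take the finite rational model with the coin sensor, $d=0$, $\kappa=1$ and $\theta=1/2$, and let $\ell\ge6$. From any admissible plan, perform two greedy iterations and then $T$ steps as in Lemma 4. With probability at least $1-T\exp(-4^{\ell-4}/8)$, the gap remains at least $\lambda/4$.*

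*Proof.* Since $1/2\in\mathcal V_h$, we have $\eta=0$. The first claim of Lemma 3 gives a ridge plan, and Lemma 4 applies for every $T$. $\square$

There are $2^{2^{O(\ell)}}$ plans, and Theorem 3 forces $2^{2^{\Omega(\ell)}}$ iterations. For Algorithm 1, the doubly exponential bound implicit in the convergence proof of Dibangoye and Buffet therefore has the right form. By Theorem 1, only $2^{O(\ell)}$ of these iterations can be strict improvements.

## 5 Discussion

Replacing policies by plans reduces the value function to a single linear function per interval. Under exact evaluation, the worst-case price on a fixed finite model of degree $d$ is $2^{\Theta(\ell^{d+1})}$ improvements, against $\ell$ rounds of policy iteration.

Irrational numbers are needed only to make one finite model work for all horizons. For fixed $\ell$, the distances in (6) and the slope $\eta$ are continuous in $\zeta$, and the proof of Theorem 2(b) leaves slack in (6). The same run lengths therefore occur at all rational biases close enough to $\zeta$, where the required closeness depends on $\ell$.

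The lower bounds have three limits. First, they concern exact evaluation and maximization over full histories, without discounting. They do not cover sampled estimates, unconverged temporal-difference updates or truncated histories. Second, exploration is uniform and the value of the current plan never decreases. Structured exploration or annealing may do better. Third, the gap $\lambda/4$ is independent of $\ell$ but small, and we made no attempt to optimize it.

Dibangoye and Buffet suggest a probably approximately correct analysis as future work. Our examples apply once estimation error has been removed altogether. A fast guarantee for all models and initial plans therefore cannot come merely from showing that the sampled algorithm tracks Algorithm 1.
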